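\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CompRel}{\mathsf{CompRel}}
\newcommand{\Hset}{\mathcal{H}}

\title{A Two-Lemma Proof of the Mixed-Profile Threshold\\ for Hidden Permutation Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $q$ random edges of a uniform permutation $\pi$ of $[N]$ and a single batch of $b$ queries, a
learner has to evaluate $\pi^k$ at $m$ distinct points of its choice. Wan, Liu, and Hu proved that for
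$m=\lfloor N^\gamma\rfloor$, $h=\lfloor N^\delta\rfloor$, and $b=m-h$, where $k\ge2$ and
$0<\delta<\gamma<1$ are fixed, this task has a sharp threshold at
$q=\max\{(mN^{k-2})^{1/(k-1)},(hN^{k-1})^{1/k}\}$. We give a self-contained proof of their full
theorem from two short lemmas. The first counts passive prefixes with $\pi$ held fixed, so the number
of distinct samples never has to be estimated. The second checks the learner's list edge by edge.
A correct guess then becomes a collision like any other, and one first-moment bound replaces the
separate analyses of batch collisions and of posterior guessing. The same lemmas give the
passive-only and independent-budget thresholds of Wan, Liu, and Hu. Our contribution is the simpler
proof; the thresholds are theirs.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A claim $\pi^k(r)=c$ rests on $k$ edges of a hidden permutation, and each of them was sampled, queried,
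or never seen. \citet{wlh} determined how many samples a learner needs in order to make $m$ correct
claims with one batch of $b=m-h$ queries. We look for the most direct route to their answer.

Take depth $3$ and a correct claim with walk $v_0\to v_1\to v_2\to v_3$. Say that a point is
\emph{named} once it has been sampled, placed in the batch, or announced as an endpoint. Few points are
ever named, so a newly exposed edge rarely lands on one. Suppose that no edge of this walk does so after
the sampling stage, and read the walk backward. The learner named $v_3$, so the edge leaving $v_2$ must
already have been sampled or queried. Then $v_2$ was named before any query was answered, so the edge
leaving $v_1$ was sampled. For the same reason, so was the edge leaving $v_0$. Up to rare exceptions,
therefore, all $m$ claims begin with two sampled edges, and at least $m-b=h$ of them have three. A
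sample of size $q$ contains about $q^2/N$ and $q^3/N^2$ walks of these two kinds, which gives the
threshold $\max\{(mN)^{1/2},(hN^2)^{1/3}\}$.

The proof of \citet{wlh}, the only earlier one we know, passes through eight lemmas and a
proposition. Two changes let us follow the outline above directly.

The first concerns guessing. The original converse bounds the number of fully revealed walks, and
then studies the posterior law of an unrevealed walk to show that its endpoint is guessed with
probability $O_k(1/N)$. We instead keep exposing edges after the learner has answered, until its whole
list is checked. This costs at most $km$ more edges, which the error term can absorb. One count of
the edges that land on named points then covers both collisions and guesses (Lemma~\ref{lem:quota}).

The second concerns the sample. The original argument conditions on the number of distinct sampled
points and computes moments for a uniform subset of that size. We condition on $\pi$ and use the
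independence of the samples. The second moment then follows from a union bound
(Lemma~\ref{lem:supply}), and the same estimate serves on both sides of the threshold.

\paragraph{Contributions.}
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textbf{A short proof at full strength.} We prove Theorem~\ref{thm:main}, the main theorem of
\citet{wlh}, with its leading constant, its uniformity in $q$, and its whole range of exponents. The
only inequalities we import are those of Markov and Chebyshev.
\item \textbf{The companion thresholds.} Their passive-only baseline (Corollary~\ref{cor:passive}) and
independent-budget theorem (Theorem~\ref{thm:budgets}) need no further lemma.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:model} recalls the model, and Section~\ref{sec:results} the theorem.
Section~\ref{sec:proof} contains the entire proof. Section~\ref{sec:budgets} carries it over to
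independent budgets. Section~\ref{sec:related} attributes the ideas and compares the two proofs, and
Section~\ref{sec:discussion} explains where the argument stops.

\section{Model and Notation}
\label{sec:model}

We use the model of \citet{wlh}. The depth $k\ge2$ is a constant, and $\pi$ is a uniformly random
permutation of $[N]=\{1,\dots,N\}$. Limits are taken as $N\to\infty$, $f\sim g$ means $f/g\to1$, and
$x_+=\max\{x,0\}$.

\subsection{Samples, the batch, and the output list}

\begin{definition}[The recovery task]
In $\CompRel_k(N,m,b)$ with $q$ examples, a learner acts in three steps.
\begin{enumerate}
\item It sees $(X_i,\pi(X_i))$ for $1\le i\le q$, where the $X_i$ are uniform on $[N]$ and independent
of each other and of $\pi$. Write $D=\{X_1,\dots,X_q\}$.
\item It chooses a set $U$ of at most $b$ points, and only then receives $\pi|_U$. As $\pi|_D$ is
known, we take $U$ disjoint from $D$.
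\item It announces $(R_1,C_1),\dots,(R_m,C_m)\in[N]^2$.
\end{enumerate}
Success means that the starts $R_j$ are distinct and that $C_j=\pi^k(R_j)$ for all $j$. The learner
has unlimited computation and may use a random seed independent of $(\pi,X_1,\dots,X_q)$.
\end{definition}

\subsection{Passive prefixes}

\begin{definition}[Prefix counts]
For $a\ge1$, put
\[
\Hset_a=\{r\in[N]: r,\pi(r),\dots,\pi^{a-1}(r)\in D\},\qquad H_a=|\Hset_a|.
\]
\end{definition}

The points of a prefix need not be distinct. By following sampled edges, the learner can find $\Hset_a$
and compute $\pi^a$ on it. Note that $\Hset_k\subseteq\Hset_{k-1}$.

\section{Main Results}
\label{sec:results}

The threshold is the sample size at which two quotas are first both met: $m$ prefixes of length $k-1$
and $h$ prefixes of length $k$.

\begin{theorem}[{Mixed-profile threshold; \citealp[Theorem~3.1]{wlh}}]
\label{thm:main}
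Consider this setting:
\begin{itemize}
\item The integer $k\ge2$ and the reals $0<\delta<\gamma<1$ and $0<\varepsilon<1$ are constants.
\item $m=\lfloor N^\gamma\rfloor$, $h=\lfloor N^\delta\rfloor$, and $b=m-h$.
\item The sample scales are
\begin{equation}\label{eq:scales}
Q_{k-1}=(mN^{k-2})^{1/(k-1)},\qquad Q_k=(hN^{k-1})^{1/k},\qquad Q=\max\{Q_{k-1},Q_k\}.
\end{equation}
\end{itemize}
Then $\CompRel_k(N,m,b)$ has a sharp threshold at $Q$:
\begin{itemize}
\item \textbf{Part 1 (Lower bound).} The success probability is $o(1)$, uniformly over all learners and
all integers $0\le q\le(1-\varepsilon)Q$.
\item \textbf{Part 2 (Upper bound).} There is an explicit learner whose success probability is
$1-o(1)$, uniformly over all integers $q\ge(1+\varepsilon)Q$.
\end{itemize}
\end{theorem}

\begin{corollary}[{No queries; \citealp[Corollary~3.2]{wlh}}]
\label{cor:passive}
For constant $k\ge2$ and $\gamma,\varepsilon\in(0,1)$, and $m=\lfloor N^\gamma\rfloor$, both parts
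hold for $\CompRel_k(N,m,0)$ with $Q=(mN^{k-1})^{1/k}$.
\end{corollary}

\paragraph{Proof architecture.}
We place success between two nearly identical conditions:
\[
\begin{array}{lll}
\text{sufficient for one learner:} & H_{k-1}\ge m, & H_k\ge h;\\[2pt]
\text{necessary for every learner:} & H_{k-1}\ge m-kL,\quad & H_k\ge h-kL.
\end{array}
\]
Here $L$ counts the newly exposed edges that land on named points. Lemma~\ref{lem:quota} gives the
second line, with $\E[L]=O(mQ/N)$ below the threshold. Lemma~\ref{lem:supply} shows that $H_a$ is close
to $N(q/N)^a$, which tells us when each line holds.

\section{Proof of the Threshold}
\label{sec:proof}

Denote the two quotas by $n_{k-1}=m$ and $n_k=h$. From \eqref{eq:scales} we read off
\begin{equation}\label{eq:identities}
N\Bigl(\frac qN\Bigr)^a=\Bigl(\frac q{Q_a}\Bigr)^a n_a\quad\text{for }a\in\{k-1,k\},
\qquad\qquad
\frac{mQ_k}{Nh}=\Bigl(\frac{Q_{k-1}}{Q_k}\Bigr)^{k-1}.
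\end{equation}
Also $m\le Q_{k-1}\le Q=o(N)$, because $h\le m=o(N)$.

\subsection{Prefix supply with the permutation fixed}

\begin{lemma}[Prefix supply]
\label{lem:supply}
Fix $a\ge1$, and put $p=q/N$ and $\lambda_a=Np^a$. If $p\to0$ and $\lambda_a\to\infty$, then
$H_a/\lambda_a\to1$ in probability.
\end{lemma}

\begin{proof}
For a set $A\subseteq[N]$ of $t\le2a$ points,
\[
\frac{q(q-1)\cdots(q-t+1)}{N^t}\Bigl(1-\frac tN\Bigr)^{q-t}\ \le\ \Prob[A\subseteq D]\ \le\ p^t.
\]
The left side is the probability that each point of $A$ is sampled exactly once. It equals
$(1-o(1))p^t$, since $q\ge\lambda_a\to\infty$ and $p\to0$. The right side is a union bound over the
assignments of distinct sample indices to the points of $A$.

Now condition on $\pi$. Let $O_r=\{r,\pi(r),\dots,\pi^{a-1}(r)\}$, so that $H_a$ counts the $r$ with
$O_r\subseteq D$, and let $\mu=\sum_r p^{|O_r|}\ge\lambda_a$. Uniformly in $\pi$,
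\[
\E[H_a\mid\pi]=(1-o(1))\mu,\qquad \E[H_a^2\mid\pi]\le\mu^2+(2a-1)\mu.
\]
For the second bound, a pair $(r,r')$ with $O_r\cap O_{r'}=\emptyset$ contributes at most
$p^{|O_r|}p^{|O_{r'}|}$. Any other pair has $r'=\pi^i(r)$ for some $|i|<a$ and contributes at most
$p^{|O_r|}$. Hence $\E[(H_a/\mu-1)^2]\le(2a-1)/\lambda_a+o(1)$, and $H_a/\mu\to1$ in probability.

Finally, $\mu-\lambda_a$ is at most the number of points on cycles shorter than $a$. A given point lies
on an $\ell$-cycle with probability $\binom{N-1}{\ell-1}(\ell-1)!\,(N-\ell)!/N!=1/N$. So
$\E|\mu-\lambda_a|\le a-1$, and $\mu/\lambda_a\to1$ in probability.
\end{proof}

\subsection{Collisions and guesses in one count}

\begin{lemma}[Success nearly meets both quotas]
\label{lem:quota}
Let $m\ge1$ and $q,b\ge0$ be integers with $s=q+b+km<N$, and let $h=(m-b)_+$. For every learner there
is a random variable $L\ge0$ with
\[
\E[L]\le\frac{(b+km)\,s}{N-s}
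\]
such that success implies $H_{k-1}\ge m-kL$ and $H_k\ge h-kL$.
\end{lemma}

\begin{proof}
Condition on the seed, on $X_1,\dots,X_q$, and on $\pi|_D$. This fixes $U$. Expose further edges
$x\to\pi(x)$ one at a time, never the same edge twice, in two phases.
\begin{itemize}
\item \emph{Batch.} Expose the edges leaving $U$. Call such an edge a \emph{hit} if it lands in
$D\cup U$.
\item \emph{Check.} The output is now determined. For $j=1,\dots,m$, walk $k$ steps from $R_j$,
exposing each edge that is still unknown. Call an edge exposed in this phase a \emph{hit} if it lands in
$D\cup U\cup\{C_1,\dots,C_m\}$.
\end{itemize}
Let $L$ be the number of hits. At each exposure, the past determines both the point $x$ and the target
set, which has at most $s$ points. The past constrains $\pi$ only through the at most $s$ edges already
known, so $\pi(x)$ is uniform on the at least $N-s$ unused values. Each of the at most $b+km$ exposures
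is therefore a hit with conditional probability at most $s/(N-s)$. This bounds $\E[L]$.

Suppose the learner succeeds. The edge leaving $x$ lies on the $k$-step walk from $r$ only if
$r=\pi^{-i}(x)$ for some $0\le i<k$. The starts are distinct, so at least $m-kL$ of the $m$ walks
contain no hit. Let $R_j=v_0\to\dots\to v_k=C_j$ be one of them, and read it backward.
\begin{itemize}
\item We have $v_{k-1}\in D\cup U$. Otherwise its edge was exposed in the check and landed on $C_j$,
which is a hit.
\item If $v_{i+1}\in D\cup U$, then $v_i\in D$. Otherwise the edge leaving $v_i$ was exposed in one of
the two phases and landed in $D\cup U$, which is a hit.
\end{itemize}
Thus $v_{k-2},\dots,v_0\in D$, so $R_j\in\Hset_{k-1}$. This proves $H_{k-1}\ge m-kL$. Distinct starts
have distinct points $v_{k-1}$, so at most $b$ of these walks have $v_{k-1}\in U$. The others start in
$\Hset_k$. Hence $H_k\ge(m-b-kL)_+\ge h-kL$.
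\end{proof}

\subsection{Proof of the upper bound}
\label{sub:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part~2]
The learner keeps only its first $\lceil(1+\varepsilon)Q\rceil$ examples, so assume that $q$ has this
value. For both $a\in\{k-1,k\}$, \eqref{eq:identities} gives
$\lambda_a\ge(1+\varepsilon)n_a\to\infty$. By Lemma~\ref{lem:supply}, $H_{k-1}\ge m$ and $H_k\ge h$
with probability $1-o(1)$.

In that case the learner picks $m$ starts in $\Hset_{k-1}$, beginning with $h$ from $\Hset_k$. It
already knows $\pi^k$ at these $h$ starts. For each of the other $m-h\le b$ starts $r$, it knows
$\pi^{k-1}(r)$, puts this point in the batch unless it lies in $D$, and so obtains $\pi^k(r)$. If a
quota fails, it makes no query and outputs any list.
\end{proof}

\subsection{Proof of the lower bound and the passive case}
\label{sub:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part~1]
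A learner can ignore examples, so it suffices to treat $q=\lfloor(1-\varepsilon)Q\rfloor$. We first
choose $a\in\{k-1,k\}$ such that
\begin{equation}\label{eq:binding}
Q\sim Q_a,\qquad n_a\to\infty,\qquad mQ/N=o(n_a).
\end{equation}
The ratio $Q_{k-1}/Q_k$ is asymptotic to $N^c$ for a constant $c$. If $c\ge0$, then $a=k-1$ works,
because $Q=o(N)$. If $c<0$, then $a=k$ works, by the second identity in \eqref{eq:identities}.

Now $\lambda_a\sim(1-\varepsilon)^an_a$, so Lemma~\ref{lem:supply} gives
$H_a\le(1-\varepsilon/2)n_a$ with probability $1-o(1)$. In Lemma~\ref{lem:quota} we have $b+km=O(m)$ and
$s=O(Q)=o(N)$, so $\E[L]=O(mQ/N)=o(n_a)$. Success requires $H_a+kL\ge n_a$. By Markov's inequality,
\[
\Prob[\text{success}]\le\Prob\bigl[H_a>(1-\varepsilon/2)n_a\bigr]
+\frac{2k\,\E[L]}{\varepsilon n_a}=o(1).
\]
Our bounds on the two terms do not depend on the learner.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:passive}]
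Both proofs above also allow $\delta=\gamma$. Then $h=m$, $b=0$, and $Q=Q_k=(mN^{k-1})^{1/k}$.
\end{proof}

\section{Independent Query Budgets}
\label{sec:budgets}

Apart from growth conditions, the polynomial profile served only to find an index satisfying
\eqref{eq:binding}. Such an index also exists for the other budgets treated by \citet{wlh}.

\begin{theorem}[{Independent budgets; \citealp[Theorem~5.1]{wlh}}]
\label{thm:budgets}
Consider this setting:
\begin{itemize}
\item The integer $k\ge2$ and the reals $\eta>0$ and $0<\varepsilon<1$ are constants.
\item The integers $m=m(N)$ and $b=b(N)\ge0$ satisfy $m\to\infty$, $m=o(N)$, and $b=O(m)$.
\item For each large $N$, the deficit $h=(m-b)_+$ is either zero or at least $\eta m$.
\end{itemize}
Then both parts of Theorem~\ref{thm:main} hold, with $Q$ given by \eqref{eq:scales}.
\end{theorem}

\begin{proof}
After splitting the values of $N$ into two subsequences, we may assume that $h=0$ throughout or that
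$h\ge\eta m$ throughout. We still have $m\le Q=o(N)$. Section~\ref{sub:upper} applies unchanged, except
that the quota $H_k\ge h$ needs no proof when $h=0$.

Section~\ref{sub:lower} applies once \eqref{eq:binding} is verified. If $h=0$, then $Q=Q_{k-1}$, and we
take $a=k-1$. If $h\ge\eta m$, then $mQ/N=o(h)$, so \eqref{eq:identities} gives $Q_{k-1}=o(Q_k)$, and
we take $a=k$.
\end{proof}

\section{Related Work and Proof Comparison}
\label{sec:related}

The tools used here are known. The saving comes from how they are applied to this problem
(Table~\ref{tab:comparison}).

\paragraph{The original proof.}
The model, the three threshold statements, and the learning strategy are due to \citet{wlh}. So is the
idea of counting collisions instead of excluding them, with each collision charged to boundedly many
walks. Lemma~\ref{lem:quota} extends their capacity inequality from revealed walks to all correct
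outputs, and the first step of its backward reading is a coarse form of their last-fresh-edge idea. We
also keep their split of prefix pairs into overlapping and disjoint ones, which is the usual
second-moment argument \citep[Chapter~4]{as}.

\paragraph{Lazy sampling and parallel queries.}
Exposing a random permutation one value at a time is routine in cryptography; see \citet{br}. Lower
bounds for building chains with parallel queries rest on the fact that a fresh answer seldom equals a
point already queried. Examples are the classical warm-up of \citet[Section~2]{cfhl} and the randomized
pointer-chasing bound of \citet{cgv}. Those arguments bound the probability that such a coincidence
occurs at all. Here there can be polynomially many, and we bound their mean.

\paragraph{Verification by extra queries.}
It is a folklore device to make an algorithm query its own output, so that a correct guess becomes a
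query event. See \citet[Section~4.1]{kmb} for hash chains and \citet[Section~1.2.5]{pw} for a quantum
version. Our check phase applies this device to the whole list.

\paragraph{Iterated random permutations.}
\citet{ms} study how many queries are needed to distinguish $\pi^k$ from a uniform permutation. Their
problem has neither a passive sample nor an output list, and we do not use their bounds.

\begin{table}[ht]
\centering
\small
\caption{The steps of the original proof and what takes their place. Numbers in the left column refer
to \citet{wlh}.}
\label{tab:comparison}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.50\textwidth}
                   >{\raggedright\arraybackslash}p{0.44\textwidth}@{}}
\toprule
\textbf{Original step} & \textbf{This proof}\\
\midrule
Concentration of $|D|$ (Lemma~4.1) and coupling to a larger uniform subset & Not needed\\
\addlinespace
Exact prefix moments, falling-factorial ratio, and short cycles (Lemmas~4.2, 4.3, A.1, A.2) &
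Lemma~\ref{lem:supply}, with one kind of prefix and no ratio estimate\\
\addlinespace
Uniform completions and three classes of walks (Lemmas~4.4, 4.5) &
Lemma~\ref{lem:quota}, by reading a walk backward\\
\addlinespace
Posterior bound for an unrevealed endpoint (Lemma~4.6) & Not needed, as a correct guess forces a hit\\
\addlinespace
Packing (Proposition~A.3) and an estimate for the difference of two prefix counts &
Direct choice from $\Hset_k\subseteq\Hset_{k-1}$\\
\addlinespace
Exponent inequalities for $k=2$ and $k\ge3$ & The bound $m\le Q$ and \eqref{eq:identities}\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Open Problems}
\label{sec:discussion}

Checking the output takes $O(m)$ edges, the same order as the batch on the mixed profile. This is why
guessing needs no analysis of its own.

\paragraph{Limitations.}
We bypass the $O_k(1/N)$ guessing bound and the exact moment formulas of \citet{wlh}, and so do not
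recover them. Nor do we settle the problems they leave open. The short proof does show where three of
those problems arise.

\begin{enumerate}[label=\textbf{\arabic*.}]
\item \emph{The thin boundary.} If $Q_k/Q_{k-1}$ tends to a finite constant greater than one, then
$mQ/N$ has the order of $h$, and no index satisfies \eqref{eq:binding}. Proposition~5.2 of \citet{wlh}
shows that $Q$ can fail to be the threshold there. Locating the true threshold calls for a count of
useful hits with the right leading constant.
\item \emph{Several batches.} Nonadaptivity enters Lemma~\ref{lem:quota} only through the fact that all
of $U$ is fixed before the first exposure. With a second batch, the learner can query an answer it has
just received, and landing in $U$ is no longer rare.
\item \emph{Linear lists.} For $m=\Theta(N)$, a constant fraction of all points can be named, and hits
are no longer an error term.
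\end{enumerate}

\begin{thebibliography}{9}

\bibitem[Alon and Spencer(2016)]{as}
Noga Alon and Joel H. Spencer.
\newblock \emph{The Probabilistic Method}. Wiley, fourth edition, 2016.

\bibitem[Bellare and Rogaway(2006)]{br}
Mihir Bellare and Phillip Rogaway.
\newblock The security of triple encryption and a framework for code-based game-playing proofs.
\newblock In \emph{EUROCRYPT 2006}, LNCS 4004, pages 409--426, 2006.

\bibitem[Carolan et~al.(2024)]{cgv}
Joseph Carolan, Amin Shiraz Gilani, and Mahathi Vempati.
\newblock Quantum advantage and lower bounds in parallel query complexity.
\newblock arXiv:2410.02665, 2024.

\bibitem[Chung et~al.(2020)]{cfhl}
Kai-Min Chung, Serge Fehr, Yu-Hsuan Huang, and Tai-Ning Liao.
\newblock On the compressed-oracle technique, and post-quantum security of proofs of sequential work.
\newblock arXiv:2010.11658, 2020.

\bibitem[Kogan et~al.(2017)]{kmb}
Dmitry Kogan, Nathan Manohar, and Dan Boneh.
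\newblock T/Key: Second-factor authentication from secure hash chains.
\newblock arXiv:1708.08424, 2017.

\bibitem[Minaud and Seurin(2015)]{ms}
Brice Minaud and Yannick Seurin.
\newblock The iterated random permutation problem with applications to cascade encryption.
\newblock In \emph{CRYPTO 2015}. Cryptology ePrint Archive, Paper 2015/504.

\bibitem[Peng and Wu(2026)]{pw}
Pan Peng and Jingyu Wu.
\newblock Quantum lower bounds for collision problems.
\newblock arXiv:2611.01767, 2026.

\bibitem[Wan et~al.(2026)]{wlh}
Mingda Wan, Deyuan Liu, and Yihao Hu.
\newblock Mixed-profile recovery of hidden permutation iterates.
\newblock arXiv:2611.35625, 2026.

\end{thebibliography}

\end{document}
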